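# Gaussian Inputs Are the Hardest High-Entropy Inputs for Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With isotropic Gaussian inputs, a single-index model can be learned efficiently from about $d^{\max\{1,k^\star/2\}}$ samples, where $k^\star$ is the generative exponent of the link. Statistical query and low-degree lower bounds match this rate. A spiked covariance can lower it, and we ask whether other structure in the data can raise it. We show that, for a random target, it cannot, as long as the inputs have entropy proportional to the dimension. For every normalized input distribution that gives exponentially small mass to small balls, and every continuous aperiodic link, a polynomial-time algorithm learns from $d^{\max\{1,k^\star/2\}+\delta}$ samples, for any $\delta>0$. The distribution is unknown and may be discrete, multimodal or anisotropic. If the entropy lies in a known subspace of dimension $D$, such as a covariance spike, then $O(d+D^{\max\{1,k^\star/2\}+\delta})$ samples suffice. The proof finds latent variables that satisfy an approximate Stein identity, and then shows that the learner never needs to compute them.

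## 1. Introduction

The computational limits of single-index learning are well understood for Gaussian inputs [2, 6]. Waber, Mousavi-Hosseini and Erdogdu [24] asked how structure in the data moves these limits. They showed that an informative covariance spike lowers them, while a weak spike leaves the isotropic lower bound $d^{k^\star/2}$ in place. Their inputs are still Gaussian, so whitening always brings back the isotropic model. For non-Gaussian structure there is no such reduction, and it is not clear that the isotropic rate is even attainable.

We study the model

$$y=f^\star(\langle u,x\rangle)+\xi,\qquad x\sim\mu,\qquad u\sim\mathcal N(0,I_d),\qquad \xi\sim\mathcal N(0,\sigma_\xi^2).\tag{1.1}$$

The inputs have norm of order one. The target $u$ is drawn once, after $\mu$ is fixed. The learner knows $f^\star$ and $\sigma_\xi\ge0$, but not $\mu$. Apart from normalization, our only assumption on the inputs is, in its basic form,

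$$\sup_{a\in\mathbb R^d}\ \mu\{x:\|x-a\|\le\tau\}\le e^{-\tau d}\quad\text{for some constant }\tau>0.\tag{1.2}$$

Informally, describing an input to small constant accuracy takes $\Omega(d)$ bits.

### 1.1. Contributions

- **Structure does not raise the sample exponent.** Under (1.2), $d^{\max\{1,k^\star/2\}+\delta}$ samples suffice in polynomial time, for every value of $k^\star$. This covers all isotropic log-concave laws, all laws on the hypercube with linear min-entropy, and arbitrary data perturbed by a little Gaussian noise. No additional unlabeled data is used. To our knowledge, the Gaussian rate for $k^\star\ge3$ was previously known only for inputs with Gaussian or spherical structure.

- **Spikes help beyond the Gaussian case.** If the entropy condition holds along a known $D$-dimensional subspace, then $D$ replaces $d$ in the term that depends on $k^\star$. A strong spike of moderate rank therefore closes the computational-statistical gap, whatever the distribution of the rest of the input.

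- **A Stein identity without a score.** We write any bounded distribution as a mixture of subgaussian ones, which lets us differentiate the link repeatedly. The resulting estimator uses latent variables that may be intractable. Regression on simulated targets performs as well without them.

## 2. Related work

For Gaussian inputs, [6] introduced the generative exponent and proved matching upper and lower bounds, and [5] extended this to multi-index models. Spiked covariances are treated in [21, 24]. Spherically symmetric inputs are analyzed in [3, 15, 18], and [3] also handles near-Gaussian inputs for information exponent at most two. Methods based on Stein's identity allow general densities but take the score function as given [14, 25].

Under general input distributions, monotone links are efficiently learnable [11, 16]. For general Lipschitz links, the closest result is that of Daniely, Srebro and Vardi [7]. They also draw the target at random after fixing $\mu$. They allow every distribution on the sphere and deeper networks, but use $d^{\mathrm{poly}(1/\epsilon)}$ samples for accuracy $\epsilon$. Our sample exponent does not depend on $\epsilon$. When $\mu$ may depend on a random network, learning can be hard [8].

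Several ingredients of the proof have earlier sources. Lemma 6 is a reading of the optimality conditions for rate-distortion and for mixture likelihoods [4, 20], in the spirit of the measure decompositions of [1, 10]. Lemma 12 is a form of the approximate normality of random projections [9, 12]. Appendix C.2 follows the idea of Lewbel's special regressor [19]. Tensor unfolding is used for index models in [5], and optimal low-degree estimators are studied in [13, 23].

## 3. Preliminaries

### 3.1. Links

Throughout, $f^\star$ is continuous and nonconstant. A *transformation* is a continuous map $T:\mathbb R\to[-1,1]$, and we write $g_T(a)=\mathbb E\,T(f^\star(a)+\xi)$. Let $Z\sim\mathcal N(0,1)$, and let $\mathrm{He}_j$ be the Hermite polynomials.

**Definition 1** (Generative exponent [6])**.** For $r>0$, $k^\star(r)$ is the least $j\ge1$ such that $\mathbb E[g_T(rZ)\mathrm{He}_j(Z)]\neq0$ for some transformation $T$. We set $k^\star=k^\star(1)$.

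The exponent is finite, because $g_{\tanh}$ is nonconstant. By continuity, $k^\star(r')\le k^\star(r)$ for $r'$ near $r$.

**Definition 2.** The link is *aperiodic* if, for some transformation $T$, the support of the distributional Fourier transform of $g_T$ has a finite accumulation point.

**Example 3.** Every link with a limit, finite or infinite, at $+\infty$ or at $-\infty$ is aperiodic. This includes all polynomials, ReLU, GELU, and the link $a^2e^{-a^2}$, which has $k^\star=4$ [6].

To see this, suppose that $g=g_{\tanh}$ has discrete spectrum. For $\hat\phi\in C_c^\infty$, the function $g*\phi$ is bounded with finite spectrum, so it is a trigonometric polynomial. It has a limit at one end, so it is constant. Letting $\phi$ run through an approximate identity shows that $g$ is constant, a contradiction.

### 3.2. Reformulation as a subgaussian mixture

Let $V\subseteq\mathbb R^d$ be a subspace of dimension $D$, with orthogonal projector $\Pi$. The main case is $V=\mathbb R^d$. Fix an interval $I=[r_-,r_+]\subset(0,\infty)$.

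**Definition 4** (Incompressible inputs)**.** A law $\mu_0$ is *$\tau$-incompressible along $V$* if, almost surely, the conditional law of $x$ given $x-\Pi x$ gives mass at most $e^{-\tau D}$ to every ball of radius $\tau$. A law $\mu$ is *admissible* if it is such a $\mu_0$ conditioned on $\|x\|\in I$, where this event has $\mu_0$-probability at least $\tau$.

The conditioning amounts to discarding inputs of atypical norm.

**Example 5.** The following laws are incompressible along $\mathbb R^d$, with $\tau$ depending only on the constants $c,C$.

1. Any law for which $\sqrt d\,x$ has density at most $C^d$, because a ball of radius $\tau\sqrt d$ has volume at most $(\tau\sqrt{2\pi e})^d$. This includes isotropic log-concave laws [17], and the standard Gaussian conditioned on any event of probability at least $e^{-Cd}$.
2. Any random vector plus independent $\mathcal N(0,cI_d/d)$ noise, by the same bound. This includes the spiked Gaussians of [24], scaled to unit trace.
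3. Any law on $\{\pm d^{-1/2}\}^d$ whose atoms have mass at most $e^{-cd}$, by counting the points in a Hamming ball.

**Lemma 6** (Subgaussian decomposition)**.** *Let $x$ have law $\pi$ on a Euclidean ball $\mathcal B$ of radius $R$, and let $K>0$. There is a random vector $s$, coupled with $x$, such that almost surely*

$$\mathbb E[e^{\langle h,x-s\rangle}\mid s]\le e^{K\|h\|^2/2}\quad\text{for all }h,$$

*and the law of $x$ given $s$ has density at most $e^{2R^2/K}$ with respect to $\pi$.*

**Proof.** Put $w(x,s)=e^{-\|x-s\|^2/2K}$. For a probability measure $\nu$ on $\mathcal B$, let $Z_\nu(x)=\int w(x,s)\,\nu(ds)$. Choose $\nu$ to maximize $\int\log Z_\nu\,d\pi$, which is possible by weak compactness. Define $F(s)=\int w(x,s)Z_\nu(x)^{-1}\pi(dx)$.

Moving $\nu$ towards a point mass shows that $F\le1$ on $\mathcal B$. Projecting $s$ onto $\mathcal B$ can only increase $F$, so $F\le1$ everywhere. Since $\int F\,d\nu=1$, we have $F=1$ $\nu$-almost everywhere.

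Give $(x,s)$ the law $w(x,s)Z_\nu(x)^{-1}\pi(dx)\nu(ds)$. The conditional density of $x$ is $w/Z_\nu\le e^{2R^2/K}$. Expanding the square gives

$$\mathbb E[e^{\langle h,x-s\rangle}\mid s]=e^{K\|h\|^2/2}F(s+Kh)\le e^{K\|h\|^2/2}.\qquad\square$$

The objective is jointly continuous in $(\pi,\nu)$ on a compact space, so the maximizer can be chosen measurably in $\pi$. We may therefore apply the lemma to conditional laws.

## 4. Main Results: Statistical and Computational Bounds for Incompressible Inputs

We count real arithmetic operations, Gaussian draws, and evaluations of finitely many fixed functions determined by the link, each at unit cost.

### 4.1. Lower bounds

**Theorem 7** (Information-theoretic lower bound)**.** *There is $c>0$, depending only on $f^\star,I,\tau$, such that the following holds for large $D$. For every admissible $\mu$, every predictor $\hat y$ built from $n\le cD$ samples satisfies $\mathbb P(|\hat y(x)-f^\star(\langle u,x\rangle)|>c)\ge c$ on a fresh input.*

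**Remark.** The law $\mathcal N(0,\Pi/D)$ is incompressible along $V$. For this law, statistical query algorithms and low-degree tests need $D^{k^\star/2-o(1)}$ samples [6]. This is the standard evidence that the exponent below cannot be improved in polynomial time, and it is the sense in which Gaussian inputs are the hardest.

### 4.2. Upper bounds

**Theorem 8** (Main theorem)**.** *Let $f^\star$ be aperiodic, let $k=\max_{r\in I}k^\star(r)$, and let $\tau,\epsilon,\delta>0$. There are a constant $C=C(f^\star,\sigma_\xi,I,\tau,\epsilon,\delta)$ and an algorithm running in time $d^{\,C}$ with the following property. Let $D\ge C$ and let $\mu$ be any admissible law. Given $V$ and*

$$n=C\big(d+D^{\max\{1,k/2\}+\delta}\big)$$

*samples from (1.1), the algorithm outputs, with probability at least $1-\epsilon$ over $u$, the samples and its own randomness:*

1. *a list of at most $C$ vectors, one of which satisfies $\mathbb E_x\langle\hat u-u,x\rangle^2\le\epsilon$;*
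2. *a vector $\hat u$ with $\mathbb P_x(|f^\star(\langle\hat u,x\rangle)-f^\star(\langle u,x\rangle)|>\epsilon)\le\epsilon$.*

Taking $V=\mathbb R^d$ and letting $I$ be a short interval around $1$ gives the first corollary.

**Corollary 9** (The Gaussian rate is attainable)**.** *Let $f^\star$ be aperiodic. If the inputs satisfy (1.2) and $\|x\|\to1$ in probability, then $O(d^{\max\{1,k^\star/2\}+\delta})$ samples suffice to reach any fixed prediction accuracy in polynomial time.*

For the second corollary, conditioning on $x_1$ verifies Definition 4.

**Corollary 10** (A spike closes the gap)**.** *In Theorem 8, let $\mu_0$ be the law of $x_1+x_2$. Here $x_1$ is arbitrary, and $x_2\in V$ is independent of $x_1$ and gives mass at most $e^{-\tau D}$ to every ball of radius $\tau$. If $C\le D\le d^{\,c}$ for a fixed $c<\min\{1,2/k\}$, then $O(d)$ samples suffice.*

**Algorithm 1: Regression on simulated targets**

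1. Draw a constant number of directions $\chi_i\sim\mathcal N(0,\Pi)$, and define the unknown bits $a_i=\operatorname{sign}\langle u,\chi_i\rangle$.
2. Let $\Phi$ be the vector of all monomials, up to a constant degree, in these bits and in finitely many transformations of the labels.
3. Keeping the observed inputs fixed, simulate many targets with their labels and bits. Fit a ridge regression of the target on $\Phi$.
4. Apply the fitted map to the real labels, once for each value of the bits. Select among the outputs on held-out samples.

**Remark.** [Proof outline] We construct a good polynomial using knowledge of $\mu$, and then observe that Step 3 does at least as well. Alternating Lemma 6 with weak Gaussian observations of $x$ produces vectors $\psi_1,\psi_2,\dots$. Multiplying the label by a suitable projection of $\psi_l$ acts like differentiating the link. A moment tensor of order $k$ finds these projections, and this is the step that costs $D^{k/2}$ samples. A combination of derivatives of the link approximates the identity function, which turns the problem into linear regression.

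**Remark.** [Limitations] The constants are not explicit, and the exponent of the running time depends on $\epsilon$ and $\delta$. Part 1 of the theorem needs some form of aperiodicity: for $f^\star=\sin$ and $x=(e_i,z)$, with $e_i$ a random basis vector and $z$ Gaussian, the labels determine $u_i$ only modulo $2\pi$.

## 5. Conclusion

Our results support two conclusions about learning a random single-index model from structured data.

1. *Entropy suffices.* The Gaussian sample exponent is attained without symmetry, independence, smoothness or a spectral gap.
2. *The input distribution need not be learned.* A constant-degree estimator that uses latent structure of the inputs can be matched by one that sees only the inputs.

**Future directions.** We do not know whether the entropy condition can be removed, for example for very sparse inputs. It also remains to remove the factor $D^\delta$, to obtain a running time with a fixed exponent, and to treat multi-index models.

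---

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $L^2$ norm averages over all randomness, including $u$. For bounded $g$, let $g_\sigma(a)=\mathbb E\,g(a+\sigma Z)$, and let $g_\sigma^{(j)}$ be its $j$-th derivative, so that

$$g_\sigma^{(j)}(a)=\sigma^{-j}\,\mathbb E[g(a+\sigma Z)\mathrm{He}_j(Z)].$$

Constants $C$ may depend on parameters already fixed, but never on $d$, $V$ or $\mu$. Terms $o(1)$ vanish as $D\to\infty$ with all parameters fixed, uniformly in $d$, $V$ and $\mu$.

## Appendix A. Proof of the Information-Theoretic Lower Bound

**Proof of Theorem 7.** Reveal the values $\langle u,x_i\rangle$ to the learner, and let $E$ be the span of the training inputs. The points of norm at most $r_+$ within distance $\tau/2$ of $E$ are covered by $(1+4r_+/\tau)^n$ balls of radius $\tau$. Each ball has $\mu$-mass at most $e^{-\tau D}/\tau$. For small $c$ and large $D$, a fresh $x$ therefore satisfies $\operatorname{dist}(x,E)\ge\tau/2$ with probability at least $3/4$.

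Given $x$ and everything revealed, $\langle u,x\rangle$ is Gaussian with standard deviation $\operatorname{dist}(x,E)\le r_+$. Its conditional mean is at most $2r_+$ in absolute value with probability at least $3/4$.

Fix two intervals whose images under $f^\star$ are at positive distance. When both events above hold, each interval has conditional probability bounded below by a constant. For small $c$, any prediction errs by more than $c$ on one of the two intervals. $\square$

## Appendix B. Differentiating the Link through the Inputs

From now on we multiply $x$ by $\sqrt D$ and divide $u$ by $\sqrt D$. Thus $\|x\|\le r_+\sqrt D$ and $u\sim\mathcal N(0,I_d/D)$, while $w=\langle u,x\rangle$ is unchanged. Put

$$v=\Pi u/\|\Pi u\|,\qquad \sigma_0=\tau/2 .$$

By compactness, we can split $I$ into finitely many intervals and assign to each a transformation $T$ and an order $1\le j\le k$ such that

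$$(g_T)^{(j)}_r(0)\ge c_0>0\quad\text{for all $r$ in that interval}.\tag{B.1}$$

Let $T_*$ be a transformation as in Definition 2. Let $\mathcal T$ be the finite set consisting of $T_*$ and the transformations in (B.1).

### B.1. Latent variables

Fix an integer $L$ and constants $K_0,K\ge1$. Let $\omega_0,\dots,\omega_L$ be independent $\mathcal N(0,\Pi)$ vectors. We reveal information about a single input $x$ in stages.

First reveal $x-\Pi x$, the integer $\lfloor\|x\|^2\rfloor$, the interval containing $\|x\|/\sqrt D$, and $\psi_0=x+\sqrt{K_0}\,\omega_0$. Then, for $l=1,\dots,L$:

- Apply Lemma 6 to the current conditional law of $x$, within the affine space $x+V$, and reveal the resulting vector $s_l$. Let $\mathcal F_l$ be the $\sigma$-field generated so far.
- Put $z_l=x-s_l$, and reveal $\psi_l=z_l+\sqrt K\,\omega_l$.

Let $\mathcal F_{L+1}$ be the final $\sigma$-field. All these variables are independent of $(u,\xi)$. Write

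$$\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal F_l,u],\qquad \Gamma_l=\mathbb E_l\,z_lz_l^\top,\qquad \sigma_l^2=\operatorname{tr}\Gamma_l/D,\qquad \bar\sigma_l=\max\{\sigma_l,\sigma_0\}.$$

The subgaussian bound gives $s_l=\mathbb E_lx$ and $\Gamma_l\preceq K\Pi$. Hence $\mathbb E_l\psi_l\psi_l^\top\preceq2K\Pi$. By Cauchy–Schwarz, every scalar random variable $F$ satisfies

$$\|\mathbb E_l[\psi_lF]\|^2\le2K\,\mathbb E_l|F|^2,\tag{B.2}$$

and the same holds with $z_l$ in place of $\psi_l$.

**Lemma 11** (Entropy survives)**.** *One can choose $K_0=K_0(\tau,r_+)$ and $K=K(\tau,r_+,L)$ so that, for all $l\le L$,*

$$\mathbb P(\sigma_l<\sigma_0)=o(1)\qquad\text{and}\qquad \mathbb E_l(\|z_l\|^2/D-\sigma_l^2)^2\le C/D .$$

**Proof.** We bound the density of the law of $x$ given $\mathcal F_l$ with respect to $\mu_0(\cdot\mid x-\Pi x)$.

The information about the norm, including the event $\|x\|/\sqrt D\in I$, takes $O(D)$ values. It contributes a factor at most $D^2$, except with probability $o(1)$. Each $s_i$ contributes at most $e^{2r_+^2D/K}$.

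Consider a Gaussian observation with variance $K$, on the event $\|\omega_i\|\le2\sqrt D$. Its likelihood ratio between any two points at distance at most $2r_+\sqrt D$ from $x$ is at most $e^{C(r_+)D/\sqrt K}$. The same holds for $\psi_0$ with $K_0$.

For large $K_0$ and $K$, the total density is thus at most $e^{\tau D/2}$ with probability $1-o(1)$. In that case Definition 4 gives $\mathbb P(\|z_l\|\le\tau\sqrt D\mid\mathcal F_l)\le1/2$, so $\sigma_l^2\ge\tau^2/2$.

For the second claim, write $\|z_l\|^2=\|x\|^2-\|s_l\|^2-2\langle s_l,z_l\rangle$. Given $\mathcal F_l$, the first term is known to within $1$, and $\langle s_l,z_l\rangle$ has variance at most $Kr_+^2D$. $\square$

### B.2. An approximate Stein identity

**Lemma 12.** *For fixed $t\in\mathbb R$ and $l\le L$, the following hold up to errors of $L^2$ norm $o(1)$:*

$$\mathbb E_l\,e^{itw}=e^{it\langle u,s_l\rangle-t^2\sigma_l^2/2},\qquad \mathbb E_l[\psi_le^{itw}]=it\,\Gamma_lv\;\mathbb E_l\,e^{itw}.$$

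**Proof.** Condition on $\mathcal F_l$ and drop the index $l$. The factor $e^{it\langle u,s\rangle}$ can be taken out. We may also replace $\psi$ by $z$, because $\omega$ is centered and independent.

Let $z'$ be a conditionally independent copy of $z$, and let $\rho=\langle z,z'\rangle/D$. Then $|\rho|\le4r_+^2$ and $\mathbb E\rho=0$. Given $z'$, the variable $\rho$ is subgaussian with variance proxy $4Kr_+^2/D$. Hence $\mathbb E|\rho|^m\le CD^{-m/2}$ for $m=2,3$. Define

$$\mathcal E(z)=e^{it\langle u,z\rangle+t^2\|z\|^2/2D},\qquad \mathcal R(z)=\mathcal E(z)-1-it\langle u,z\rangle .$$

Gaussian integration in $u$ gives $\mathbb E_u\mathcal E(z)\overline{\mathcal E(z')}=e^{t^2\rho}$ and $\mathbb E_u\mathcal R(z)\overline{\mathcal R(z')}=e^{t^2\rho}-1-t^2\rho$. Therefore

$$\mathbb E_u|\mathbb E_z\mathcal E-1|^2=\mathbb E\,e^{t^2\rho}-1\le C/D,$$

$$\mathbb E_u\|\mathbb E_z[z\mathcal E]-it\Gamma u\|^2=D\,\mathbb E[\rho(e^{t^2\rho}-1-t^2\rho)]\le C/\sqrt D .$$

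Moreover,

$$|e^{it\langle u,z\rangle}-e^{-t^2\sigma^2/2}\mathcal E(z)|\le C\,\big|\|z\|^2/D-\sigma^2\big|.$$

This difference is negligible in both identities, by Lemma 11 and (B.2). Finally, $\Gamma u=\|\Pi u\|\,\Gamma v$, and $\|\Pi u\|\to1$ in $L^2$. $\square$

The error in the second identity is small in Euclidean norm. We may therefore test it against bounded vectors that depend on $u$ in any way.

**Lemma 13** (Repeated differentiation)**.** *Fix a bounded continuous $g$ and $B,\eta'>0$. There is $\eta>0$ such that the following holds for large $D$. Let $b_i$ be functions of $(\mathcal F_i,u)$ with*

$$\|b_i\|\le B,\qquad \|\langle b_i,\Gamma_iv\rangle-1\|_{L^2}\le\eta .$$

*For $l\le L$ and $l+j-1\le L$, up to errors of $L^2$ norm at most $\eta'$,*

$$\mathbb E_l\Big[g(w)\prod_{i=l}^{l+j-1}\langle b_i,\psi_i\rangle\Big]=g^{(j)}_{\bar\sigma_l}(\langle u,s_l\rangle)\qquad(j\ge0),\tag{B.3}$$

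$$\mathbb E_l\Big[g(w)\,\psi_l\prod_{i=l+1}^{l+j-1}\langle b_i,\psi_i\rangle\Big]=g^{(j)}_{\bar\sigma_l}(\langle u,s_l\rangle)\,\Gamma_lv\qquad(j\ge1).\tag{B.4}$$

**Proof.** First let $g(w)=e^{itw}$. Since $\psi_m$ is $\mathcal F_{m+1}$-measurable, Lemma 12 gives

$$\mathbb E_m\big[\langle b_m,\psi_m\rangle\,\mathbb E_{m+1}e^{itw}\big]=it\,\mathbb E_m\,e^{itw}$$

up to an $L^2$ error $|t|\eta+o(1)$. Apply this from the largest index downwards. By (B.2), each step multiplies earlier errors by at most $B\sqrt{2K}$. For (B.4), use the vector identity of Lemma 12 at the last step.

We have $g_\sigma^{(j)}(a)=(it)^je^{ita-t^2\sigma^2/2}$, and $\bar\sigma_l=\sigma_l$ with probability $1-o(1)$. Both identities follow, with error $C\eta+o(1)$. By linearity they hold for trigonometric polynomials.

For general $g$, choose a trigonometric polynomial $\tilde g$ with $\|\tilde g\|_\infty\le\|g\|_\infty+1$ and $|g-\tilde g|\le1/m$ on $[-m,m]$. Replacing $g$ by $\tilde g$ changes the left sides by at most $C\|(g-\tilde g)(w)\|_{L^2}$, by (B.2). It changes the right sides by at most $C\|(g-\tilde g)(\langle u,s_l\rangle+\bar\sigma_lZ)\|_{L^2}$. Here $C$ does not depend on $m$, and both arguments have bounded second moment. Choose $m$ large, and then $\eta$ small. $\square$

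### B.3. Two properties of the smoothed link

**Lemma 14** (Derivatives approximate the identity)**.** *Let $g=g_{T_*}$. For every $\eta>0$ there are $J\ge1$ and $\alpha_0,\dots,\alpha_J\in\mathbb R$ such that*

$$\Big|\sum_{j=0}^J\alpha_j\,g_\sigma^{(j)}(a)-a\Big|\le\eta\,e^{|a|}\qquad\text{for all }a\in\mathbb R\text{ and }\sigma_0\le\sigma\le\sigma_0+r_+ .$$

**Proof.** It suffices to treat $\sigma=\sigma_0$. Further Gaussian smoothing fixes the function $a\mapsto a$ and increases the bound by a constant factor.

Suppose that the claim fails. By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\nu$ with $\int e^{|a|}d|\nu|<\infty$ that annihilates every $g^{(j)}_{\sigma_0}$. The function $t\mapsto\int g_{\sigma_0}(a+t)\,\nu(da)$ is the Gaussian smoothing of a bounded function, so it is entire. All its derivatives vanish at $0$, so it vanishes identically.

If $h\in L^1$, $g\in L^\infty$ and $h*g=0$, then $\hat h$ vanishes on the support of $\hat g$ [22, Theorem 9.3]. Hence the real zeros of $\hat\nu$ have a finite accumulation point. Since $\hat\nu$ is analytic in a strip, $\nu=0$, a contradiction. $\square$

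**Lemma 15** (Small-ball bound)**.** *Let $|g|\le1$ and $j\le k$. Let $(s,\sigma)$ have any law with $\|s\|\le r_+\sqrt D$ and $\sigma\ge\sigma_0$. Put $c(u)=\mathbb E_{s,\sigma}\,g_\sigma^{(j)}(\langle u,s\rangle)$, and suppose that $\mathbb E_uc(u)\ge c_0/2$. For every $\eta>0$ there is $\beta=\beta(\eta,c_0,k,\sigma_0,r_+)>0$ such that $\mathbb P(|c(u)|\le\beta)\le\eta$.*

**Proof.** The function $c$ is bounded by a constant. Hence the set $G=\{c\ge c_0/4\}$ has probability at least a constant $p_0>0$.

Let $u'$ be an independent copy of $u$. Put $u_\vartheta=u\cos\vartheta+u'\sin\vartheta$ and $F(\vartheta)=c(u_\vartheta)$. The Gaussian kernel and Cauchy's estimate give $|g_\sigma^{(j)}(a+ib)|\le Ce^{b^2/\sigma_0^2}$. Thus $F$ is holomorphic on the strip $|\operatorname{Im}\vartheta|<\vartheta_0$, where it is bounded by

$$N=C\,\mathbb E_s\exp\big(\sigma_0^{-2}\sinh^2(\vartheta_0)(\langle u,s\rangle^2+\langle u',s\rangle^2)\big).$$

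For a small constant $\vartheta_0$, we have $\mathbb EN\le C$.

Fix $N_0$. The holomorphic functions on the strip with $|F|\le N_0$ and $|F(0)|\ge c_0/4$ form a compact family, by Montel's theorem. None of them vanishes on a real set of positive measure. So, uniformly over this family, the measure of $\{\vartheta\in[0,\pi]:|F(\vartheta)|\le\beta\}$ is at most some $\ell(\beta,N_0)$ that tends to $0$ with $\beta$.

For $|\vartheta-\pi/2|\le h$, Hermite expansion shows that events determined by $u$ and by $u_\vartheta$ have covariance at most $|\cos\vartheta|\le h$ in absolute value. Averaging $\mathbb P(u\in G,\ |c(u_\vartheta)|\le\beta)$ over these $\vartheta$ gives

$$p_0\,\mathbb P(|c(u)|\le\beta)\le h+C/N_0+\ell(\beta,N_0)/(2h).$$

Choose $h$, $N_0$ and $\beta$ in this order. $\square$

## Appendix C. Proof of the Upper Bound

Fix $\epsilon\in(0,1)$, and fix $K_0$ as in Lemma 11. Since $\mathbb E\,e^{2|\langle u,s_1\rangle|}\le2e^{2r_+^2}$, Lemma 14 provides $J$ and $\alpha_0,\dots,\alpha_J$ such that

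$$\Big\|\sum_{j=0}^J\alpha_j\,(g_{T_*})^{(j)}_{\bar\sigma_1}(\langle u,s_1\rangle)-\langle u,s_1\rangle\Big\|_{L^2}\le\frac{\epsilon}{2\sqrt{K_0}},\tag{C.1}$$

whatever the values of $L$ and $K$. Now set $L=J+k$, choose $K$ by Lemma 11, and put $c_1=\sigma_0^4/(2K)$.

In Sections C.1–C.3 we allow knowledge of $\mu$ and of the latent variables. Section C.4 removes both.

### C.1. A moment tensor that detects $\Gamma_lv$

Lemma 13 requires bounded vectors correlated with $\Gamma_lv$. The next proposition supplies them. It is essential that $c_1$ does not depend on $\eta$.

**Proposition 16.** *For every $\eta>0$ there are constants $\theta,\Lambda>0$ such that, for large $D$, there is a random matrix $\Psi$ with at most $\Lambda D^{k-1}$ columns and the following properties. Each column is $T(y)$, for some $T\in\mathcal T$, times a vector in $V$ determined by the latent variables. Moreover:*

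1. *$\mathbb E[\langle\Psi,H\rangle^2\mid u]\le\Lambda\|H\|_F^2$ for all $H$. In particular, $A=\mathbb E[\Psi\mid u]$ satisfies $\|A\|_F^2\le\Lambda$.*
2. *If $P=P(u)$ is symmetric and $\|(I_d-P)A\|\le\theta$, then $\mathbb P(\|P\Gamma_lv\|<c_1)\le\eta$ for every $l\le J$.*

**Proof.** We treat a single $l$ and concatenate the resulting matrices. We use repeatedly that, for $H=\Pi H\Pi$ of bounded operator norm,

$$v^\top Hv=\operatorname{tr}H/D+o(1)\quad\text{in }L^2.\tag{C.2}$$

*A partition.* View $X=\Gamma_l/\sqrt D$ as a vector with the Frobenius norm, so that $\|X\|_F\le K$. For an event $S\in\mathcal F_l$, put $\Gamma_S=\mathbb E[\Gamma_l\mid S]$ and $X_S=\Gamma_S/\sqrt D$. Let $\lambda_S$ be the top eigenvalue of the covariance of $X$ given $S$.

Start from the partition by norm intervals. Split every cell according to the sign of its top centered principal component. That component is bounded by $2K$, so its mean absolute value is at least $\lambda_S/2K$. The split therefore increases $\sum_S\mathbb P(S)\|X_S\|_F^2$ by at least $\sum_S\mathbb P(S)(\lambda_S/2K)^2$. The former sum never exceeds $K^2$, so a bounded number of rounds makes $\sum_S\mathbb P(S)\lambda_S$ as small as desired.

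Given $\gamma>0$, we thus obtain disjoint cells of total probability at least $1-\gamma$, each with $\lambda_S\le\gamma$ and $\mathbb P(S)\ge c(\gamma)>0$.

*The matrix.* For each such cell, take the pair $(T,j)$ of its norm interval and define

$$\Psi_S=\frac{\mathbf 1_S\,T(y)}{\mathbb P(S)}\;\psi_l\Big(\bigotimes_{i=l+1}^{l+j-1}\frac{\psi_i}{\bar\sigma_i^2}\Big)^{\!\top},\qquad A_S=\mathbb E[\Psi_S\mid u].$$

Let $\Psi$ be the concatenation of these blocks. Part 1 follows from $\mathbb E_i\psi_i\psi_i^\top\preceq2K\Pi$, by integrating out the tensor factors from last to first.

*Its column space.* Put $\phi=(g_T)^{(j)}_{\bar\sigma_l}(\langle u,s_l\rangle)$ and $c_S(u)=\mathbb E[\phi\mid S,u]$. By (C.2) and Lemma 11, we may apply (B.4) with $b_i=v/\bar\sigma_i^2$. This gives

$$A_Sv^{\otimes(j-1)}=\mathbb E[\phi\,\Gamma_lv\mid S,u]+o(1)\quad\text{in }L^2 .$$

Let $X'$ be an independent copy of $X$ given $S$. Expanding the square and using (C.2),

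$$\mathbb E_u\big\|\mathbb E[\phi\,(\Gamma_l-\Gamma_S)v\mid S,u]\big\|^2\le\|\phi\|_\infty^2\,\mathbb E|\langle X-X_S,X'-X_S\rangle|+o(1)\le C\sqrt\gamma+o(1).$$

Consequently, with $C$ independent of $\gamma$,

$$A_Sv^{\otimes(j-1)}=c_S(u)\,\Gamma_Sv+e_S,\qquad\mathbb E\|e_S\|^2\le C\sqrt\gamma+o(1).\tag{C.3}$$

*Its coefficient.* When $\sigma_l\ge\sigma_0$, averaging $\phi$ over $u$ gives $(g_T)^{(j)}_r(0)$, where

$$r^2=\sigma_l^2+\|s_l\|^2/D=\mathbb E_l\|x\|^2/D .$$

This $r$ lies in the norm interval of $S$. By (B.1) and Lemma 11, $\mathbb E_uc_S\ge c_0-o(1)$. Lemma 15 now gives $\beta>0$, independent of $\gamma$, with $\mathbb P(|c_S|\le\beta)\le\eta/4$. Set $\theta=\beta\sigma_0^4/(8K)$.

*Conclusion.* By (C.2), $\langle\Gamma_lv,\Gamma_Sv\rangle=\langle X,X_S\rangle+o(1)$ in $L^2$. Given $S$, the variable $\langle X,X_S\rangle$ has variance at most $K^2\gamma$, and its mean is

$$\|X_S\|_F^2\ge(\operatorname{tr}\Gamma_S/D)^2\ge\sigma_0^4-o(1).$$

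Choose $\gamma$ small. Then, with probability at least $1-\eta$, the sample lies in one of our cells $S$ and

$$|c_S|>\beta,\qquad\|e_S\|\le\theta,\qquad\langle\Gamma_lv,\Gamma_Sv\rangle\ge\tfrac34\sigma_0^4 .$$

On this event, (C.3) gives $\|(I_d-P)\Gamma_Sv\|\le2\theta/\beta=\sigma_0^4/(4K)$. Hence $\langle P\Gamma_lv,\Gamma_Sv\rangle\ge\sigma_0^4/2$. Since $\|\Gamma_Sv\|\le K$, we get $\|P\Gamma_lv\|\ge c_1$. $\square$

### C.2. A population estimator

Let $\eta\in(0,1)$ be a small constant, chosen below, and take $A,\theta,\Lambda$ from Proposition 16. Put $M=AA^\top$ and $m_0=\lceil1/\delta\rceil+2$, and define

$$P=p(M),\qquad p(t)=\big(1-(1-t/\Lambda)^m\big)^{m_0}.$$

On $[0,\Lambda]$ we have $0\le p\le1$. For a large constant $m$, we also have $(1-p(t))\sqrt t\le\theta$ there. Thus $\|(I_d-P)A\|\le\theta$.

Let $q$ be a polynomial within $\eta$ of $1/\max\{t,c_1^2\}$ on $[0,K^2]$. Define

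$$b_l=q(\|P\Gamma_lv\|^2)\,P^2\Gamma_lv,\qquad \Omega=\sum_{j=0}^J\alpha_j\prod_{l=1}^j\langle b_l,\psi_l\rangle .$$

Finally, let $\Sigma=\mathbb E\,xx^\top$ and $Q=\Sigma+\epsilon\Pi$, and put

$$\bar u=Q^{-1}\,\mathbb E[\psi_0\,\Omega\,T_*(y)\mid u].$$

Inverses are taken on the range of $Q$, which contains $\psi_0$.

**Proposition 17.** *For a small enough constant $\eta$ and large $D$, $\|\Sigma^{1/2}(\bar u-u)\|_{L^2}\le2\sqrt\epsilon$.*

**Proof.** We have $\|b_l\|\le B:=K(c_1^{-2}+1)$, which does not depend on $\eta$. Also $\langle b_l,\Gamma_lv\rangle=tq(t)$ with $t=\|P\Gamma_lv\|^2$. This quantity is bounded by $1+K^2$ in absolute value. By Proposition 16, it is within $K^2\eta$ of $1$ with probability at least $1-\eta$.

For small $\eta$, (B.3) and (C.1) therefore give

$$\mathbb E_1[\Omega\,T_*(y)]=\langle u,s_1\rangle+e,\qquad\|e\|_{L^2}\le\epsilon/\sqrt{K_0}.$$

The vector $\psi_0$ is $\mathcal F_1$-measurable and $s_1=\mathbb E_1x$. Hence $\mathbb E[\psi_0s_1^\top]=\Sigma$, and

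$$\bar u=Q^{-1}\Sigma u+Q^{-1}\mathbb E[\psi_0e\mid u].$$

The vector $Q^{-1}\Sigma u$ minimizes $\|\Sigma^{1/2}(h-u)\|^2+\epsilon\|\Pi h\|^2$ over $h$. Comparing with $h=u$ shows that it contributes an error of at most $\sqrt\epsilon$.

For the second term, $\mathbb E\,\psi_0\psi_0^\top=\Sigma+K_0\Pi\preceq(K_0/\epsilon)Q$ and $\Sigma\preceq Q$. So, for every scalar $F$,

$$\|\Sigma^{1/2}Q^{-1}\mathbb E[\psi_0F\mid u]\|^2\le(K_0/\epsilon)\,\mathbb E[F^2\mid u].\tag{C.4}$$

Taking $F=e$ bounds the second contribution by $\sqrt\epsilon$. $\square$

### C.3. A constant-degree polynomial

Split the sample into a constant number of batches of size $n'$, and draw latent variables independently for every input.

**Proposition 18.** *Let $n'$ be a large enough constant times $d+D^{\max\{1,k/2\}+\delta}$, and let $D$ be large. There is an estimator $\tilde u=W\Phi$ with*

$$\|\Sigma^{1/2}(\tilde u-u)\|_{L^2}\le3\sqrt\epsilon .$$

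*Here $\Phi$ is the vector of monomials of bounded degree in the values $T(y_i)$, $T\in\mathcal T$, and in a bounded number of bits $a_i=\operatorname{sign}\langle u,\chi_i\rangle$. The matrix $W$ depends only on $\mu$, the inputs, their latent variables and the $\chi_i$. It satisfies $\mathbb E\|\Sigma^{1/2}W\|_F^2\le d^{\,C}$.*

**Proof.** We condition on $u$ throughout. All bounds are uniform in $u$.

*Estimating $v$.* From $R$ bits, form $\tilde v=\sqrt{\pi/2}\,R^{-1}\sum_{i\le R}a_i\chi_i$. This vector has mean $v$ and covariance at most $(2/R)\Pi$.

*Estimating $M$.* Let $A+E_1$ and $A+E_2$ be the averages of $\Psi$ over two batches, and put $\hat M=(A+E_1)(A+E_2)^\top$. By part 1 of Proposition 16, for every fixed matrix $H$ and vector $h$,

$$\mathbb E\|HE_1h\|^2\le\Lambda\|H\|_F^2\|h\|^2/n',$$

and the same holds for $E_2^\top$. Apply this to the three terms of $\hat M-M=E_1A^\top+AE_2^\top+E_1E_2^\top$. Since there are at most $\Lambda D^{k-1}$ columns, we obtain

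$$\mathbb E\|H(\hat M-M)h\|^2\le\frac\zeta D\|H\|_F^2\|h\|^2,\qquad \zeta=C\Big(\frac D{n'}+\frac{D^k}{n'^2}\Big)\le CD^{-\delta}.\tag{C.5}$$

*Estimating powers.* Fix $0\preceq\Gamma\preceq K\Pi$. Put $h_0=\Gamma\tilde v$ and $h_m=\hat M_mh_{m-1}$, where the $\hat M_m$ are independent copies of $\hat M$. By (C.5) with $H=\Pi$, we have $\mathbb E\|h_m\|^2\le C_mD$. Next, write

$$h_m-M^m\Gamma v=M^m\Gamma(\tilde v-v)+\sum_{i=1}^mM^{m-i}(\hat M_i-M)h_{i-1}.$$

Every positive power of $M$ has bounded Frobenius norm. Use (C.5) with $H=M^{m-i}$ for $i<m$, and with $H=\Pi$ for $i=m$. For $m\ge1$ this gives

$$\mathbb E\|h_m-M^m\Gamma v\|^2\le C_m\big(1/R+\zeta+\zeta\,\mathbb E\|h_{m-1}\|^2\big).$$

By induction, $\mathbb E\|h_m\|^2\le C_m(1+\zeta^mD)$. For every fixed $m\ge m_0$, it follows that

$$\mathbb E\|h_m-M^m\Gamma v\|^2\le C/R+o(1),\quad\text{uniformly in }\Gamma.\tag{C.6}$$

*Estimating $\Omega$.* The polynomial $p$ vanishes to order $m_0$ at zero. So $b_l$ is a fixed linear combination of terms, each a vector $M^m\Gamma_lv$ times a product of inner products of such vectors, with all exponents at least $m_0$.

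Replace each occurrence of such a vector by the estimate above, using separate batches and bits for each occurrence and each $l$. Call the result $\hat b_l(\Gamma_l)$. By independence and (C.6),

$$\mathbb E\|\hat b_l(\Gamma)-b_l(\Gamma)\|^2\le C/R+o(1),\quad\text{uniformly in }\Gamma .$$

For a fresh sample, define $\hat\Omega$ like $\Omega$, with $\hat b_l$ in place of $b_l$. Expand $\hat\Omega-\Omega$ as a telescoping sum, so that each term has one factor $\langle\hat b_l-b_l,\psi_l\rangle$. Integrate out the factors from last to first, using $\mathbb E_l\psi_l\psi_l^\top\preceq2K\Pi$ and the independence of the batches. This gives

$$\mathbb E_1(\hat\Omega-\Omega)^2\le C/R+o(1),\qquad \mathbb E_1\hat\Omega^2\le C .$$

*The estimator.* On one last batch, put

$$\tilde u=Q^{-1}\frac1{n'}\sum_i\psi_{0,i}\,\hat\Omega_i\,T_*(y_i).$$

Given all other batches and bits, the summands are independent and identically distributed. Inequality (C.4) controls the distance between their mean and $\bar u$. The bound $\mathbb E\|Q^{-1/2}\psi_0\|^2\le K_0d/\epsilon$, together with $\mathbb E_1\hat\Omega^2\le C$, controls their variance. Hence

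$$\mathbb E\|\Sigma^{1/2}(\tilde u-\bar u)\|^2\le C/R+Cd/n'+o(1).$$

This is at most $\epsilon$ when $R$, $n'/d$ and $D$ are large. Proposition 17 then gives the error bound.

By construction, $\tilde u$ is a polynomial of bounded degree in the transformed labels and the bits. Each entry of $\Sigma^{1/2}W$ is a sum of polynomially many products. Each product contains one coordinate of some $\Sigma^{1/2}Q^{-1}\psi_{0,i}$, boundedly many coordinates of the vectors $\psi_l$ and $\chi_i$, and bounded factors. This gives the bound on $W$. $\square$

### C.4. Removing the latent variables

**Proof of Theorem 8.** The degree, the number of bits and the set $\mathcal T$ in Proposition 18 do not depend on $\mu$, so Algorithm 1 can use them. Condition on the inputs and on the directions $\chi_i$. Over the remaining randomness $(u,\xi_1,\dots,\xi_n)$, define

$$G=\mathbb E[\Phi\Phi^\top],\qquad H=\mathbb E[u\Phi^\top],\qquad W^\star=H(G+\lambda I)^{-1},\qquad\lambda=d^{-C'}.$$

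Completing the square shows that $W^\star$ minimizes

$$W'\longmapsto\mathbb E\|\Sigma^{1/2}(W'\Phi-u)\|^2+\lambda\|\Sigma^{1/2}W'\|_F^2,$$

simultaneously for every $\Sigma\succeq0$.

Given the inputs, the latent variables are independent of $u$ and of the label noise. So the matrix $W$ of Proposition 18 is a valid competitor for every realization of the latent variables. Averaging over everything, and taking $C'$ large, gives

$$\mathbb E\|\Sigma^{1/2}(W^\star\Phi-u)\|^2\le9\epsilon+\lambda d^{\,C}\le10\epsilon .$$

The matrices $G$ and $H$ involve neither $\mu$ nor the latent variables. They have polynomially many entries, and each entry is the mean of a variable of bounded variance that the learner can simulate. Polynomially many simulations therefore give $W^\star$ to any inverse-polynomial accuracy, with probability $1-o(1)$. This suffices, because $\|\Phi\|$ and $\|\Sigma\|$ are polynomially bounded.

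The learner does not know the bits, but it tries all of their boundedly many values. The resulting list contains the estimate for the true bits. Since $\mathbb E_x\langle\hat u-u,x\rangle^2=\|\Sigma^{1/2}(\hat u-u)\|^2$, Markov's inequality proves part 1 after a change of $\epsilon$.

For part 2, let $g=g_{\tanh}=h\circ f^\star$, where $h(t)=\mathbb E\tanh(t+\xi)$ is continuous and strictly increasing. On $d$ held-out samples, select the list element that minimizes the average of $(\tanh y-g(\langle\hat u,x\rangle))^2$. Up to an additive term that does not depend on $\hat u$, the mean of this bounded loss is

$$\Delta(\hat u)=\mathbb E_x\big(g(\langle\hat u,x\rangle)-g(\langle u,x\rangle)\big)^2 .$$

By Hoeffding's inequality, with probability $1-o(1)$ the selected vector minimizes $\Delta$ over the list up to $o(1)$.

With probability at least $1-\epsilon/4$ over $u$, we have $\mathbb E_x\langle u,x\rangle^2\le4r_+^2/\epsilon$. On this event, $\langle u,x\rangle$ lies in a fixed compact set with probability as close to one as desired. By uniform continuity of $g$ on compact sets, running part 1 with a small enough constant accuracy makes the minimum of $\Delta$ as small as desired. Since $h$ is strictly increasing and continuous, a small value of $\Delta$ in turn forces

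$$\mathbb P_x\big(|f^\star(\langle\hat u,x\rangle)-f^\star(\langle u,x\rangle)|>\epsilon\big)\le\epsilon .\qquad\square$$
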